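# How much can a two-point gradient estimator gain by leaving the sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the second moment of a two-point gradient estimator can be reduced by sampling from a convex body other than an ellipsoid. For any norm in which the estimate is measured, let $k$ be the largest dimension of a subspace that is $2$-isomorphic to $\ell_\infty^k$. We prove that the largest possible gain, over all Lipschitz geometries, is $\log(1+k)$ up to universal constants. The upper bound covers every unbiased central-difference scheme, and a linear image of the cross-polytope attains it. The known logarithmic advantage of $\ell_1$ randomisation is therefore extremal. The proof rests on a Cramér–Rao inequality that holds for arbitrary distributions and has the optimal order of constant in every norm. As a by-product, we obtain a mean-width bound for isotropic convex bodies whose logarithmic factor depends on $k$ rather than on the dimension.

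## 1 Introduction

A zeroth-order method can estimate a gradient by evaluating the loss on both sides of its current iterate, along a random direction. The usual choices of direction are spherical and Gaussian (Flaxman et al., 2005; Duchi et al., 2015; Shamir, 2017). When the estimates are passed to follow-the-regularised-leader (FTRL), the regret bound after $n$ rounds has order $R\sqrt{\nu n}$. Here $R^2$ is the range of the regulariser and $\nu$ bounds the second moment of the estimate in the dual norm.

The sampling law affects $\nu$. Akhavan et al. (2022) found that the $\ell_1$ sphere saves a factor $\log d$ in $\ell_1$ geometry. Janz, El Mhamdi and Akhavan (2025) define the cone measure of a general symmetric convex body and analyse its estimator for all $\ell_r$ balls, with $\ell_p$ regularisers and $\ell_q$-Lipschitz losses. In their bounds, all finite $r$ give the same dependence on $d$ unless $p=1$, while the cube can be much worse.

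These results leave open whether better bodies exist outside the $\ell_r$ family. One might expect a body tailored to a less symmetric norm to gain a power of $d$. We show that this never happens, and we determine the possible gain for each norm.

We make three contributions.

1. We show that every unbiased central-difference scheme is matched by an explicit ellipsoid up to a factor $C\log(1+k)$, where $k\le d$ is the dimension of the largest nearly cubical section of the dual ball. This factor is necessary for every norm.
2. We prove that a distribution with covariance at most $\Sigma$ has a score whose expected norm is at least $c/\sqrt{\log(1+k)}$ times that of the score of $N(0,\Sigma)$. No log-concavity is assumed.
3. We determine the gain when the two queries need not be antipodal. It is then the squared type 2 constant of the dual norm, which can be of order $d$.

We know of no earlier result that optimises the sampling law for general norms.

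## 2 Problem setup and main results

Fix $d\ge2$ and two norms on $\mathbb R^d$. The regulariser is strongly convex with respect to $\|\cdot\|$, so estimates are measured in its dual $\|\cdot\|_*$. Losses are $1$-Lipschitz with respect to $\|\cdot\|_{\mathrm L}$, whose dual unit ball we denote by $\mathcal D$.

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. The constants $C,c>0$, and those implicit in $\asymp$, are universal. For a positive semidefinite matrix $\Gamma$, put
$$
\gamma(\Gamma)=\mathbb E\|\Gamma^{1/2}G\|_* .
$$
Adding independent Gaussian vectors shows that $\gamma$ is subadditive and increasing in the semidefinite order. Also $\gamma(s\Gamma)=\sqrt s\,\gamma(\Gamma)$.

### 2.1 Two-point schemes and cone measure estimates

**Definition 1 (Two-point scheme).** A *scheme* $\mathcal S$ is a triple of random vectors $(\zeta,\zeta',w)$ with $\mathbb E[(1+|\zeta|+|\zeta'|)|w|]<\infty$ such that, for some probability measure $\rho$,
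$$
\mathbb E\Big[\frac{f(\zeta)-f(\zeta')}{2}\,w\Big]=\int\nabla f\,d\rho
$$
for all $C^1$ functions $f$ with bounded gradient. It is *antipodal* if $\zeta'=-\zeta$. Its estimate at $x$, with width $h>0$, is
$$
g=\frac{f(x+h\zeta)-f(x+h\zeta')}{2h}\,w .
$$

The condition says that $g$ is unbiased for the gradient of a smoothing of $f$. Gaussian sampling, with $\zeta=-\zeta'=w=G$, is one example.

**Definition 2 (Cone scheme).** Let $K$ be a symmetric convex body with norm $\|\cdot\|_K$, and let $U$ be uniform on $K$. The *cone scheme* of $K$ is the antipodal scheme with $\zeta=U/\|U\|_K$ and $w=d\,n_K(\zeta)$, where $n_K=\nabla\|\cdot\|_K$.

By the divergence theorem, this is a scheme with $\rho$ uniform on $K$. For $K=B_r^d$ it is the estimator of Janz et al. (2025).

We measure a scheme by
$$
\nu(\mathcal S)=\sup_f\mathbb E\|g\|_*^2,
$$
where $f$ ranges over $1$-Lipschitz functions. This does not depend on $x$ or $h$. Let $\nu_{\rm lin}(\mathcal S)\le\nu(\mathcal S)$ be the supremum over the linear functions $\langle a,\cdot\rangle$ with $a\in\mathcal D$. We write $\nu(K)$ for the cone scheme of $K$, and
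$$
\nu_{\rm ell}\ \ge\ \nu_{\rm anti}\ \ge\ \nu_{\rm all}
$$
for the infima of $\nu$ over ellipsoids, antipodal schemes and all schemes.

**Remark (Change of coordinates).** For invertible $T$, replace $(\zeta,\zeta',w)$ by $(T\zeta,T\zeta',T^{-\top}w)$, and compose $\|\cdot\|$ and $\|\cdot\|_{\mathrm L}$ with $T^{-1}$. The dual norm becomes $\|T^\top\cdot\|_*$, and all the second moments above are unchanged.

### 2.2 Upper bound on the gain

**Definition 3 (Cube dimension).** Let $k$ be the largest integer for which there are vectors $v_1,\dots,v_k$ with
$$
\max_i|t_i|\le\Big\|\sum_{i=1}^kt_iv_i\Big\|_*\le2\max_i|t_i|\qquad\text{for all }t\in\mathbb R^k .
$$
Put $\Lambda=\log(1+k)$.

We have $1\le k\le d$, and $k$ does not depend on the coordinates. If $\|\cdot\|_*$ has Rademacher cotype $s$ with constant $C_s$, then $k\le(2C_s)^s$.

**Theorem 1 (Upper bound).** *Let $\mathcal S$ be an antipodal scheme with $\nu_{\rm lin}(\mathcal S)<\infty$, and put*
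$$
\Sigma=\mathbb E\big[\|w\|_*^2\,\zeta\zeta^\top\big].
$$
*Then $\Sigma$ is positive definite. For every $1$-Lipschitz $f$ and every $j\ge2$, the cone estimate $g$ of the ellipsoid $\Sigma^{1/2}B_2^d$ satisfies*
$$
\big(\mathbb E\|g\|_*^j\big)^{1/j}\le Cj\sqrt{\Lambda\,\nu_{\rm lin}(\mathcal S)} .
$$
*In particular, $\nu_{\rm ell}\le C\Lambda\,\nu_{\rm anti}$.*

Thus a second-moment bound for any antipodal scheme, on linear losses alone, yields all moments for an ellipsoid on all Lipschitz losses.

**Remark (Relation to regret).** The conclusion is a Bernstein moment condition with variance proxy $C\Lambda\nu_{\rm lin}(\mathcal S)$. This is the kind of condition from which Janz et al. (2025) derive high-probability regret bounds. Our results concern the factor $\nu$ in such bounds. They are not algorithm-independent lower bounds on regret.

### 2.3 Lower bound on the gain

**Theorem 2 (Lower bound).** *For every norm $\|\cdot\|$, there are an inner-product norm $\|\cdot\|_{\mathrm L}$ and a linear image $K$ of $B_1^d$ such that $\nu_{\rm ell}\ge c\Lambda\,\nu(K)$.*

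**Comparing the two bounds.** For every norm $\|\cdot\|$, the theorems give
$$
\boxed{\ \sup_{\|\cdot\|_{\mathrm L}}\frac{\nu_{\rm ell}}{\inf_K\nu(K)}\ \asymp\ \sup_{\|\cdot\|_{\mathrm L}}\frac{\nu_{\rm ell}}{\nu_{\rm anti}}\ \asymp\ \log(1+k).\ }
$$
Leaving the ellipsoids can therefore help by more than a constant only when the primal unit ball has a high-dimensional projection close to a cross-polytope. In the $\ell_p/\ell_q$ setting, we obtain the optimal value itself.

**Corollary 3.** *Let $\|\cdot\|=\|\cdot\|_p$, $\|\cdot\|_{\mathrm L}=\|\cdot\|_q$ and $\theta=(1/q-1/2)_+$, and let $p^*$ be conjugate to $p$. Uniformly over $p,q\in[1,\infty]$,*
$$
\nu_{\rm anti}\asymp\nu(B_1^d)\asymp d^{2/p^*+2\theta},\qquad \nu(B_2^d)\asymp\min\{p^*,\log d\}\,\nu_{\rm anti}.
$$

Theorem 2 and Corollary 3 are proved in Appendix C.

**On earlier comparisons.** Ma and Huang (2025) optimise the perturbation law for smooth losses and Euclidean error. For a general norm, the classical Cramér–Rao argument bounds the gain by the squared type 2 constant of $\|\cdot\|_*$. That suffices for $\ell_p$ with $p\le2$, but gives only $d^{1-2/p}$ for $p>2$, where Theorem 1 gives a constant. Section 3.3 shows that the classical bound cannot be improved without using antipodality.

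## 3 Proof of the upper bound

The proof rests on a lower bound for the following quantity.

**Definition 4 (Variation).** For a finite measure $\rho$, let
$$
\operatorname{TV}(\rho)=\sup\Big\{\int\operatorname{div}v\,d\rho\ :\ v\in C_c^1(\mathbb R^d;\mathbb R^d),\ \sup_x\|v(x)\|\le1\Big\}.
$$

If $\rho$ has a smooth density $\varphi$, then $\operatorname{TV}(\rho)=\int\|\nabla\varphi\|_*$. For a probability measure, this is the expected norm of the score. The functional is convex and translation invariant, and dilating $\rho$ by a factor $s$ divides it by $s$.

**Theorem 4 (Cramér–Rao inequality in any norm).** *Let $\rho$ be a probability measure with covariance at most $\Sigma\succ0$. Then*
$$
\gamma(\Sigma^{-1})\le333\sqrt\Lambda\,\operatorname{TV}(\rho).
$$
*For every norm, the factor $\sqrt\Lambda$ is optimal up to a universal constant.*

For a product of Laplace distributions, the score is a vector of random signs. Theorem 4 thus extends to all scores the comparison of Gaussian and Rademacher averages due to Maurey and Pisier (1976).

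**Remark (Mean width).** Let $\rho$ be uniform on a symmetric convex body $K$, with identity covariance, and take $\|\cdot\|=\|\cdot\|_K$. The divergence theorem gives $\operatorname{TV}(\rho)\le d\,\mathbb E\|n_K(\zeta)\|_*=d$. Hence
$$
\mathbb E\sup_{x\in K}\langle x,G\rangle\le333\,d\sqrt{\log(1+k)} .
$$
E. Milman (2015) proved the bound $Cd\log^2(1+d)$. We also recall 2026 preprints, by Paouris and Pathak and by Bizeul, that reach the factor $\sqrt{\log d}$ in mean-width estimates through stochastic localisation. We have not checked their precise statements, and claim no priority for that factor or that use of localisation. Our contribution here is the dependence on $k$ and the extension to arbitrary measures.

We first deduce Theorem 1 and then prove Theorem 4.

### 3.1 Proof of Theorem 1, comparison with an ellipsoid

The following standard estimate is proved in Appendix A.

**Lemma 5 (Ellipsoids).** *Let $\mathcal E=\Sigma^{1/2}B_2^d$ and $\sigma^2=\sup_{a\in\mathcal D}a^\top\Sigma a$. For $1$-Lipschitz $f$ and $j\ge2$, the cone estimate of $\mathcal E$ satisfies*
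$$
(\mathbb E\|g\|_*^j)^{1/j}\le Cj\,\sigma\gamma(\Sigma^{-1}).
$$
*Moreover, $\nu(\mathcal E)\asymp\sigma^2\gamma(\Sigma^{-1})^2$. If $\|\cdot\|_{\mathrm L}=|\cdot|$, then $\nu_{\rm ell}\asymp\gamma(I)^2$.*

Theorem 4 cannot be applied directly to the smoothing measure $\rho$. A scheme may mix widely separated scales, making both the covariance and the variation of $\rho$ large at no cost in $\nu$. We therefore apply it one scale at a time.

*Proof of Theorem 1.* For linear $f=\langle a,\cdot\rangle$, the estimate of $\mathcal S$ is $\langle a,\zeta\rangle w$. It has mean $a$ and second moment $a^\top\Sigma a$. Hence
$$
\|a\|_*^2\le a^\top\Sigma a,\qquad \sup_{a\in\mathcal D}a^\top\Sigma a=\nu_{\rm lin}(\mathcal S).
$$
So $\Sigma\succ0$, and by Lemma 5 it suffices to show that $\gamma(\Sigma^{-1})\le C\sqrt\Lambda$. Change coordinates so that $\Sigma=I$. Then $\|\cdot\|_*\le|\cdot|$, and we must bound
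$$
\lambda=\frac{\gamma(I)}{333\sqrt\Lambda}
$$
by a constant.

*Step 1: cutting off the smoothing measure.* Multiplying $(\zeta,w)$ by an independent random sign changes neither the estimate nor $\Sigma$. We may thus assume that
$$
\mathbb E[f(\zeta)w]=\int\nabla f\,d\rho. \tag{1}
$$
Apply (1) to $\epsilon f_0(\cdot/\epsilon)$, where $f_0\in C_c^1$ has $\nabla f_0(0)\ne0$, and let $\epsilon\to0$. This shows that $\rho(\{0\})=0$.

For nonnegative $\chi\in C_c^1$, apply (1) to the coordinates of $\chi v$. Since $\chi\operatorname{div}v=\operatorname{div}(\chi v)-\langle\nabla\chi,v\rangle$, we get
$$
\operatorname{TV}(\chi\rho)\le\mathbb E[\chi(\zeta)\|w\|_*]+\int\|\nabla\chi\|_*\,d\rho. \tag{2}
$$

*Step 2: choosing a notion of scale.* Let $\mathcal C$ be the set of second-moment matrices of square-integrable probability measures with variation at most $\lambda$. This set is nonempty and convex. By Theorem 4, each $M\in\mathcal C$ has operator norm at least $1$.

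The minimax theorem therefore gives $H_0\succeq0$ of trace $1$ with $\operatorname{tr}(H_0M)\ge1$ for all $M\in\mathcal C$. Put $H=H_0+I/d$ and $|x|_H=(x^\top Hx)^{1/2}$. Every finite measure $\pi$ supported on $\{|x|_H\le s\}$ satisfies
$$
\lambda\,\pi(\mathbb R^d)\le s\operatorname{TV}(\pi). \tag{3}
$$
Otherwise, normalising $\pi$ and dilating it by slightly less than $1/s$ would produce $M\in\mathcal C$ with $\operatorname{tr}(HM)<1$.

Since $\operatorname{tr}H=2$ and $\Sigma=I$, we also have
$$
\mathbb E[|\zeta|_H\|w\|_*]\le\sqrt2,\qquad \big\|\nabla|x|_H\big\|_*\le\sqrt2\quad(x\ne0).
$$

*Step 3: integrating over scales.* Let $\psi(u)=u^2(1-u)_+^2$ and $\chi_s(x)=\psi(|x|_H/s)$. By (2) and (3),
$$
\lambda\int\psi(|x|_H/s)\,d\rho\le s\,\mathbb E\big[\psi(|\zeta|_H/s)\|w\|_*\big]+\sqrt2\int|\psi'(|x|_H/s)|\,d\rho .
$$
Integrate against $ds/s$ over $(0,\infty)$, using $\rho(\{0\})=0$ and
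$$
\int_0^1\frac{\psi(u)}u\,du=\frac1{12},\qquad\int_0^1\frac{\psi(u)}{u^2}\,du=\frac13,\qquad\int_0^1\frac{|\psi'(u)|}u\,du=\frac12 .
$$
This gives $\lambda/12\le\sqrt2/3+\sqrt2/2$, so $\lambda\le10\sqrt2$. ∎

### 3.2 Proof of Theorem 4, Cramér–Rao inequality

We realise the score as a martingale that moves at Brownian speed outside a random subspace. After averaging $m$ independent copies, the exceptional subspace has exponentially small expected overlap with any fixed direction. We then show that such a subspace carries at most half of the Gaussian norm once $m$ is of order $\Lambda$.

We need two lemmas, both proved in Appendix B. Functions of symmetric matrices are defined spectrally, so $\mathbf 1\{S>u\}$ is a spectral projection.

**Lemma 6 (Expected spectral tails).** *Let $Q_1,\dots,Q_m$ be independent random matrices with $0\preceq Q_i\preceq I$ and $\mathbb EQ_i\preceq\epsilon I$. For $u\ge m\epsilon$,*
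$$
\mathbb E\,\mathbf 1\Big\{\sum_iQ_i>u\Big\}\preceq\Big(\frac{em\epsilon}u\Big)^uI .
$$

**Lemma 7 (Rarely occupied directions).** *If a random matrix $P$ satisfies $0\preceq P\preceq I$ and $\mathbb EP\preceq(1+k)^{-26}I$, then $\mathbb E\gamma(P)\le\gamma(I)/2$.*

The martingale comes from the stochastic localisation of Eldan (2013), in its filtering form (El Alaoui and Montanari, 2022). Eldan and Lehec (2014) used that process to compare norms with Gaussian norms. Averaging independent martingale embeddings is an idea from Eldan, Mikulincer and Zhai (2020).

*Proof of Theorem 4.* Optimality is shown in Appendix C. For the inequality, change coordinates so that $\Sigma=I$.

*Step 1: the score martingale.* Let $X\sim\rho$, let $B$ be an independent Brownian motion, and put $Y_t=tX+B_t$. Given $(Y_s)_{s\le t}$, the law of $X$ is proportional to
$$
\exp\big(\langle Y_t,x\rangle-t|x|^2/2\big)\,\rho(dx).
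$$
Denote its mean and covariance by $\bar X_t$ and $A_t$. The law of total covariance gives $\mathbb EA_t\preceq I$.

The innovation process $W_t=Y_t-\int_0^t\bar X_s\,ds$ is a Brownian motion in the filtration of $Y$. For $t>0$, the square-integrable martingale $\bar X_t$ is a smooth function of $(t,Y_t)$ with spatial derivative $A_t$. Itô's formula therefore gives $d\bar X_t=A_t\,dW_t$. It follows that
$$
M_t=Y_t-t\bar X_t\qquad\text{satisfies}\qquad dM_t=(I-tA_t)\,dW_t ,
$$
and $M$ is a square-integrable martingale on compact subintervals of $(0,\infty)$.

Let $\varphi_t$ be the density of $Y_t/t$, whose law is $\rho*N(0,I/t)$. Differentiating the convolution shows that $M_t=-\nabla\log\varphi_t(Y_t/t)$. Convolution does not increase variation, so
$$
\mathbb E\|M_t\|_*=\int\|\nabla\varphi_t\|_*\le\operatorname{TV}(\rho). \tag{4}
$$

*Step 2: averaging copies.* Take $m=\lceil52\Lambda\rceil\le54\Lambda$ independent copies of the construction, indexed by $i$. We work on $[\tau,2\tau]$ with $\tau=1/64$. Put
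$$
Q_t^i=\min(2tA_t^i,1),\qquad P_t=\mathbf 1\Big\{\sum_iQ_t^i>m/2\Big\}.
$$
Since $\mathbb EQ_t^i\preceq I/16$, Lemma 6 gives
$$
\mathbb EP_t\preceq(e/8)^{m/2}I\preceq e^{-m/2}I\preceq(1+k)^{-26}I. \tag{5}
$$
The scalar inequality $(1-u)^2\ge1-\min(2u,1)$ gives
$$
\frac1m\sum_i(I-tA_t^i)^2+\frac12P_t\ \succeq\ I-\frac1m\sum_iQ_t^i+\frac12P_t\ \succeq\ \frac12I. \tag{6}
$$

*Step 3: filling in the exceptional directions.* Let $W'$ be a further independent Brownian motion, and define
$$
N_t=\frac1{\sqrt m}\sum_i(M_t^i-M_\tau^i)+\frac1{\sqrt2}\int_\tau^tP_s\,dW_s' .
$$
The left side of (6) is the density of the quadratic variation of $N$. We claim that
$$
\mathbb E\|N_{2\tau}\|_*\ge\sqrt{\tau/2}\;\gamma(I). \tag{7}
$$
For $\epsilon>0$, let
$$
\Phi(t,x)=\mathbb E\big\|x+\sqrt{\epsilon+(2\tau-t)/2}\,G\big\|_* .
$$
This function is smooth and convex in $x$, has bounded spatial gradient, and satisfies $\partial_t\Phi=-\frac14\Delta\Phi$. By (6) and Itô's formula, $\Phi(t,N_t)$ is a submartingale. Letting $\epsilon\to0$ proves (7).

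Given the $m$ copies, the last term of $N_{2\tau}$ is Gaussian with covariance $(\tau/2)\bar P$, where $\bar P=\tau^{-1}\int_\tau^{2\tau}P_t\,dt$. By (5), Lemma 7 applies to $\bar P$. Combining it with (4) and (7) gives
$$
\sqrt{\tau/2}\;\gamma(I)\le2\sqrt m\,\operatorname{TV}(\rho)+\tfrac12\sqrt{\tau/2}\;\gamma(I).
$$
Hence $\gamma(I)\le4\sqrt{128m}\,\operatorname{TV}(\rho)\le333\sqrt\Lambda\,\operatorname{TV}(\rho)$. ∎

### 3.3 On the case of the cube: antipodes versus reflections

Antipodality entered in Section 3.1, where the query point $\zeta$ in (1) was also the direction of the finite difference. Without that link, the answer changes.

Let $T_2$ be the Gaussian type 2 constant of $\|\cdot\|_*$, the least constant such that
$$
\gamma\Big(\sum_iv_iv_i^\top\Big)\le T_2\Big(\sum_i\|v_i\|_*^2\Big)^{1/2}
$$
for all finite families $(v_i)$.

**Proposition 8 (Arbitrary pairs of queries).** *For every norm $\|\cdot\|$,*
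$$
\sup_{\|\cdot\|_{\mathrm L}}\frac{\nu_{\rm ell}}{\nu_{\rm all}}\asymp T_2^2 .
$$

*Proof.* Take a scheme with $\nu_{\rm lin}<\infty$. Put
$$
\xi=\tfrac12\|w\|_*(\zeta-\zeta'),\qquad u=w/\|w\|_*,\qquad\Sigma=\mathbb E\xi\xi^\top,
$$
with $u=0$ when $w=0$. Unbiasedness for linear functions gives $\mathbb Eu\xi^\top=I$, so $\Sigma\succ0$. The second-moment matrix of $u-\Sigma^{-1}\xi$ is $\mathbb Euu^\top-\Sigma^{-1}$, and hence $\Sigma^{-1}\preceq\mathbb Euu^\top$.

By Carathéodory's theorem, $\mathbb Euu^\top$ is a finite convex combination of matrices $vv^\top$ with $\|v\|_*\le1$. Thus $\gamma(\Sigma^{-1})\le T_2$, and Lemma 5 gives $\nu_{\rm ell}\le CT_2^2\nu_{\rm lin}$.

For the converse, we randomise the averaged finite differences of Gupal (1977). Choose nonzero spanning vectors $v_i$ with $\sum_i\|v_i\|_*^2=1$ and $\gamma(\sum_iv_iv_i^\top)\ge T_2/2$. Choose coordinates in which $\sum_iv_iv_i^\top=I$, and take $\|\cdot\|_{\mathrm L}=|\cdot|$. Lemma 5 gives $\nu_{\rm ell}\ge cT_2^2$.

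Let $X=\sum_iU_iv_i$, with the $U_i$ independent and uniform on $[-1,1]$. Independently, draw $J=i$ with probability $\|v_i\|_*^2$. Obtain $\zeta$ and $\zeta'$ from $X$ by setting $U_J$ to $1$ and $-1$, and put $w=v_J/\|v_J\|_*^2$.

For $f\in C^1$, the half-difference $(f(\zeta)-f(\zeta'))/2$ is the average of $\langle\nabla f(X),v_J\rangle$ over $U_J$. At $x=0$ and $h=1$, this and Jensen's inequality give
$$
\mathbb Eg=\mathbb E\nabla f(X),\qquad\mathbb E\|g\|_*^2\le\sum_i\mathbb E\langle\nabla f(X),v_i\rangle^2=\mathbb E|\nabla f(X)|^2 .
$$
So this is a scheme, and mollification shows that it has $\nu\le1$. ∎

In the setting of Corollary 3, Janz et al. (2025) show that the cone estimate of the cube has worst-case second moment of order $d^{2+2\theta}$. The last construction locates the cause in the second query. Keep their $\zeta$ and their weight $w$, but obtain $\zeta'$ by flipping only the coordinate normal to the face containing $\zeta$. The same calculation gives $\nu\le d^{1+2\theta}$. For $p>2$, this beats every antipodal scheme by a power of $d$.

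For a fixed pair of norms, our results determine $\nu_{\rm anti}$ up to a factor $C\Lambda$. We do not know whether some cone scheme always attains it up to a universal constant.

## A Moment bounds for ellipsoids and the cross-polytope

*Proof of Lemma 5.* Take $x=0$ and $h=1$, and let $\omega$ be uniform on the Euclidean sphere. The estimate is
$$
g=d\,\phi(\omega)\,\Sigma^{-1/2}\omega,\qquad\phi(\omega)=\tfrac12\big(f(\Sigma^{1/2}\omega)-f(-\Sigma^{1/2}\omega)\big).
$$
The function $\phi$ is odd and $\sigma$-Lipschitz for $|\cdot|$. Lévy's concentration inequality gives
$$
(\mathbb E|\phi(\omega)|^{2j})^{1/2j}\le C\sigma\sqrt{j/d}.
$$
Gaussian moment comparison (Ledoux and Talagrand, 1991, Chapter 3) gives $(\mathbb E\|\Sigma^{-1/2}G\|_*^{2j})^{1/2j}\le C\sqrt j\,\gamma(\Sigma^{-1})$. Writing $G=|G|\omega$ and using $\mathbb E|G|^{2j}\ge d^j$, we obtain
$$
(\mathbb E\|\Sigma^{-1/2}\omega\|_*^{2j})^{1/2j}\le C\sqrt{j/d}\;\gamma(\Sigma^{-1}).
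$$
The moment bound follows by Cauchy–Schwarz.

For the lower bound, take $f=\langle a,\cdot\rangle$ and $b=\Sigma^{1/2}a$. Since $\mathbb E|G|^2=d$,
$$
\mathbb E\|g\|_*=\mathbb E\big[|\langle b,G\rangle|\,\|\Sigma^{-1/2}G\|_*\big].
$$
The conditional expectation of the second factor given $\langle b,G\rangle=s$ is even and convex in $s$, hence nondecreasing in $|s|$. The two factors are therefore nonnegatively correlated, and
$$
\mathbb E\|g\|_*\ge\sqrt{2/\pi}\,|b|\,\gamma(\Sigma^{-1}).
$$
Maximising over $a\in\mathcal D$ gives $\nu(\mathcal E)\ge(2/\pi)\sigma^2\gamma(\Sigma^{-1})^2$.

Finally, if $\|\cdot\|_{\mathrm L}=|\cdot|$, then $\Sigma\preceq\sigma^2I$. So $\sigma\gamma(\Sigma^{-1})\ge\gamma(I)$, with equality at $\Sigma=I$. ∎

For the cross-polytope we use the inequality of Schechtman and Zinn (2000). If $\zeta$ has the cone measure of $B_1^d$ and $\phi$ is $1$-Lipschitz for $|\cdot|$, then
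$$
\mathbb P\{|\phi(\zeta)-\mathbb E\phi(\zeta)|>u\}\le Ce^{-cdu}\qquad(u>0).
$$
In particular, $\mathbb E\phi(\zeta)^2\le C/d^2$ for odd $\phi$. The normal to $B_1^d$ is a sign vector. So if $f$ is $\sigma$-Lipschitz for $|\cdot|$, the cone estimate of $B_1^d$ satisfies
$$
\mathbb E\|g\|_*^2\le C\sigma^2\max_{z\in\{-1,1\}^d}\|z\|_*^2. \tag{8}
$$

## B Concentration results

### B.1 Expected spectral tails

The bound on products below is in the spirit of the row and column estimates of Haagerup and Thorbjørnsen (1999).

*Proof of Lemma 6.* We first show that if $i_1,\dots,i_n$ take $r$ distinct values, then
$$
\big\|\mathbb E[Q_{i_1}\cdots Q_{i_n}]\big\|_{\rm op}\le\epsilon^r. \tag{9}
$$
Let the $Q_i$ act by multiplication on the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $(Q_1,\dots,Q_m)$. Let $E_i$ be the orthogonal projection that integrates out $Q_i$. It fixes constant vectors, and commutes with $Q_l$ and $E_l$ for $l\ne i$. Since $Q_i^2\preceq Q_i$,
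$$
\|E_iQ_iE_i\|_{\rm op}\le\epsilon,\qquad\|E_iQ_i\|_{\rm op}^2=\|Q_iE_i\|_{\rm op}^2=\|E_iQ_i^2E_i\|_{\rm op}\le\epsilon .
$$
For constant unit vectors $y,z$, consider the inner product $\langle y,Q_{i_1}\cdots Q_{i_n}z\rangle$ in this space. Without changing its value, we may insert $E_i$ just before the first occurrence of $Q_i$ and just after the last. An index occurring once then contributes a factor $\epsilon$. An index occurring more often contributes two factors $\sqrt\epsilon$, and its other occurrences are contractions. This proves (9).

Let $S=\sum_iQ_i$, and let $b$ be a sum of $m$ independent Bernoulli variables of mean $\epsilon$. Expanding powers and using (9) gives $\|\mathbb ES^n\|_{\rm op}\le\mathbb Eb^n$ for all $n$. Hence, for $s\ge0$,
$$
\mathbb E\mathbf 1\{S>u\}\preceq e^{-su}\,\mathbb Ee^{sS}\preceq e^{-su}\,\mathbb Ee^{sb}\,I\preceq\exp(m\epsilon e^s-su)\,I .
$$
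Take $e^s=u/(m\epsilon)$. ∎

### B.2 Gaussian vectors in rarely occupied directions

Step 1 below is the blocking argument of James (1964). The symmetrisation in Step 2 follows the approach of Talagrand (1995) to the theorem of Alon and Milman (1983).

*Proof of Lemma 7.* For vectors $z_1,\dots,z_n$, write
$$
\Omega(z_1,\dots,z_n)=\max_{t\in[-1,1]^n}\Big\|\sum_it_iz_i\Big\|_*=\sup_{\|y\|\le1}\sum_i|\langle y,z_i\rangle| .
$$
Let $\beta(n)$ be the infimum of $\Omega$ over families of $n$ vectors of dual norm at least $1$.

*Step 1: growth of $\beta$.* Suppose that $k+1$ such vectors had $\Omega\le4/3$. If $\max_i|t_i|=|t_l|=1$, then
$$
\frac43\ge\Big\|\sum_it_iz_i\Big\|_*\ge2\|z_l\|_*-\Big\|t_lz_l-\sum_{i\ne l}t_iz_i\Big\|_*\ge\frac23 .
$$
The vectors $3z_i/2$ would contradict the maximality of $k$. Thus $\beta(k+1)\ge4/3$.

Splitting $nn'$ vectors into $n'$ blocks and taking the longest signed sum in each shows that $\beta(nn')\ge\beta(n)\beta(n')$. Put $n_0=(1+k)^{13}$. Since $(4/3)^{13}>36$,
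$$
\beta(n_0^j)\ge36j\qquad\text{for all integers }j\ge1. \tag{10}
$$

For vectors of arbitrary lengths, we have
$$
\Omega(z_1,\dots,z_n)\ge\beta(n)\,s,\qquad s=\frac1{2n}\sum_i\|z_i\|_* . \tag{11}
$$
Indeed, if $s>0$, cut $\lfloor\|z_i\|_*/s\rfloor$ collinear pieces of length $s$ from each $z_i$. This produces at least $n$ pieces, and passing to any $n$ of them does not increase $\Omega$.

*Step 2: a recursion.* Define
$$
\eta(\epsilon)=\sup\Big\{\frac{\mathbb E\gamma(P)}{\gamma(I)}\ :\ 0\preceq P\preceq I,\ \mathbb EP\preceq\epsilon I\Big\}.
$$
Fix $n$ and an admissible $P$ for $\epsilon=n^{-2}$. Take independent copies $P_1,\dots,P_n$ and independent standard Gaussian vectors $G^1,\dots,G^n$. Put $Z_i=P_i^{1/2}G^i$ and $S=\sum_iP_i$.

For $\|y\|\le1$, Jensen's inequality gives
$$
\mathbb E|\langle y,Z_i\rangle|\le n^{-1}\,\mathbb E|\langle y,G\rangle|\le\gamma(I)/n .
$$
Let $\varepsilon_i$ be independent random signs. By (11), symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6),
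$$
\begin{aligned}
\tfrac12\beta(n)\,\mathbb E\gamma(P)
&\le\mathbb E\sup_{\|y\|\le1}\sum_i|\langle y,Z_i\rangle|\\
&\le\gamma(I)+2\,\mathbb E\sup_{\|y\|\le1}\sum_i\varepsilon_i|\langle y,Z_i\rangle|\\
&\le\gamma(I)+2\,\mathbb E\Big\|\sum_i\varepsilon_iZ_i\Big\|_*=\gamma(I)+2\,\mathbb E\gamma(S).
\end{aligned}
$$
Spectrally,
$$
S\preceq4I+\sum_{l\ge1}4^{l+1}\mathbf 1\{S>4^l\},
$$
and Lemma 6 gives $\mathbb E\mathbf 1\{S>4^l\}\preceq n^{-4^l}I$. By monotonicity and subadditivity of $\gamma$,
$$
\mathbb E\gamma(S)\le\gamma(I)\Big(2+\sum_{l\ge1}2^{l+1}\eta(n^{-4^l})\Big).
$$
Taking the supremum over $P$, we obtain
$$
\beta(n)\,\eta(n^{-2})\le10+8\sum_{l\ge1}2^l\,\eta(n^{-4^l}). \tag{12}
$$

*Step 3: solving the recursion.* Let $D=\sup_{j\ge1}j\,\eta(n_0^{-2j})$, with $j$ ranging over integers. This is finite, because $P\preceq(\operatorname{tr}P)I$ implies $\eta(\epsilon)\le\sqrt{d\epsilon}$.

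For $n=n_0^j$, the definition of $D$ gives $\eta(n^{-4^l})\le2D\,4^{-l}$. By (10) and (12),
$$
36j\,\eta(n_0^{-2j})\le10+16D .
$$
Taking the supremum over $j$ yields $D\le1/2$. In particular, $\eta((1+k)^{-26})\le1/2$. ∎

## C Proofs of the lower bounds

*Proof of Theorem 2.* Extend the vectors $v_1,\dots,v_k$ of Definition 3 to a basis, using vectors of dual norm at most $1/d$. Choose coordinates in which this is the standard basis. Take $\|\cdot\|_{\mathrm L}=|\cdot|$ and $K=B_1^d$.

Every sign vector has dual norm at most $3$, so (8) gives $\nu(K)\le C$. On the other hand, Jensen's inequality gives
$$
\gamma(I)\ge\mathbb E\Big\|\sum_{i\le k}G_ie_i\Big\|_*\ge\mathbb E\max_{i\le k}|G_i|\ge c\sqrt\Lambda .
$$
By Lemma 5, $\nu_{\rm ell}\ge c\Lambda$. ∎

In the same coordinates, the density $2^{-d}e^{-\|x\|_1}$ has covariance $2I$ and variation at most $3$. This proves the optimality claim in Theorem 4.

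*Proof of Corollary 3.* The losses are $d^\theta$-Lipschitz for $|\cdot|$, so (8) gives $\nu(B_1^d)\le Cd^{2/p^*+2\theta}$.

For the matching lower bound, it suffices to treat $p=\infty$, because $\|g\|_{p^*}\ge d^{-1/p}\|g\|_1$. The dual norm is then $\ell_1$. For vectors as in Definition 3, the Khintchine and Minkowski inequalities give
$$
2\ge\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|_1\ge\Big(\frac12\sum_i\|v_i\|_1^2\Big)^{1/2}\ge\sqrt{k/2}.
$$
So $k\le8$, and Theorem 1 yields $\nu_{\rm anti}\ge c\,\nu_{\rm ell}$.

Consider an ellipsoid, scaled so that $\operatorname{tr}\Sigma=d$. Average $a^\top\Sigma a$ over coordinate vectors if $q\ge2$, and over $d^{1/q-1}\{-1,1\}^d$ if $q\le2$. In both cases, $\sigma\ge d^\theta$. Also, since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}$, Jensen's inequality gives
$$
\gamma(\Sigma^{-1})\ge\sqrt{2/\pi}\sum_i\Sigma_{ii}^{-1/2}\ge\sqrt{2/\pi}\;d .
$$
By Lemma 5, $\nu_{\rm ell}\ge cd^{2+2\theta}$, as required.

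Finally, for general $p$, Lemma 5 gives $\nu(B_2^d)\asymp d^{2\theta}(\mathbb E\|G\|_{p^*})^2$. The standard estimate $\mathbb E\|G\|_{p^*}\asymp d^{1/p^*}\sqrt{\min\{p^*,\log d\}}$ completes the proof. ∎
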